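\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[authoryear,round]{natbib}
\let\hat\widehat
\let\tilde\widetilde
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{Im}

\begin{document}

\begin{center}
{\bf\Large Conservative Counterfactuals for\\ Multivariate Treatments and Outcomes}\\[4pt]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{quote}
{\em
A conservative law makes the subjects' dose-response surfaces as flat as the identified marginals allow. With one treatment and one outcome it preserves ranks, so one observation fixes a subject's whole curve. We study this law for any number of treatments and outcomes. We characterize the smooth structural models that are conservative. When a certain curvature of the marginals is small, we show that the conservative law is unique, is given by a structural model, and is no harder to estimate than the marginals. With at least two treatments and two outcomes there is a phase transition: at larger curvature the conservative law can be unique and yet leave each subject's counterfactuals random. For two treatments and bivariate Gaussian outcomes we find the sharp constant in the curvature threshold.
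}
\end{quote}

\section{Introduction}

Suppose that a subject receives doses $A\in\R^k$ of $k$ treatments and that $m$ outcomes $Y\in\R^m$ are recorded. We see a single point, $Y=Y(A)$, of the counterfactual surface $a\mapsto Y(a)$. Standard assumptions identify the law $P_a$ of each $Y(a)$ but not the law $J$ of the surface. \citet{bkw} proposed working with a {\em conservative} law, one with the smallest effect among all laws with marginals $P_a$. We consider their differential effect
\begin{equation}\label{eq::psi}
\psi(J)=\E_J\int \sum_{i=1}^k|\partial_iY(a)|^2\,d\Pi(a),
\end{equation}
where $\partial_i=\partial/\partial a_i$ and $\Pi$ is the law of $A$. For $k=m=1$ the quantile process is conservative, and a subject's curve is the quantile curve through the observed point. They left open the form of the minimizer for multivariate treatments.

The obvious extensions fail when $m\geq2$. Preserving the rank of each outcome separately freezes the copula of $Y(a)$, which contradicts the data whenever treatment changes the dependence between outcomes. Imputing $Y(b)$ by the optimal transport map from $P_A$ to $P_b$ generally corresponds to no joint law, because these maps do not compose.

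We ask whether the conservative law is still a {\em structural model} $Y(a)=\Phi_a(Z)$, with invertible maps $\Phi_a$ and a latent variable $Z$ that treatment does not affect. If it is, then one observation determines the conservative surface:
\begin{equation}\label{eq::Ystar}
Y_*(b)=\Phi_b\bigl(\Phi_A^{-1}(Y)\bigr).
\end{equation}
There are four main results.
\begin{enumerate}
\item A smooth structural model is conservative if and only if it solves a differential equation, which we call balance, and an explicit functional is nonnegative. If it is balanced and a number that we call its twist is less than one, it gives the only conservative law (Theorem \ref{thm::char}).
\item The smooth families having such a model include an open set around every family of zero curvature. They include every regular family restricted to a small enough region of doses (Theorem \ref{thm::exist} and Corollary \ref{cor::curv}).
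\item On this open set the model is a Lipschitz function of the marginals in average Wasserstein distance. The minimax risks for estimating the conservative law and for estimating the marginals therefore agree up to a constant (Theorem \ref{thm::stable} and Corollary \ref{cor::est}).
\item For all $k,m\geq2$ there are smooth families with a unique conservative law under which the surface remains random given the observation (Theorem \ref{thm::random}). For Gaussian families with $k=m=2$, total curvature $K$ and condition number $\kappa$, this cannot happen if $(1+\kappa)K<2\pi$, and $2\pi$ is the best constant.
\end{enumerate}

{\bf Related Work.}
Minimizing (\ref{eq::psi}) is a transport problem with infinitely many marginals. For $k=1$ it is solved by the superposition principle \citep{ags,lisini}: paths follow the Wasserstein velocity field. \citet{brenier03} asked whether this principle extends to $k\geq2$. \citet{lav19} showed that it does not, gave a local obstruction, and treated scalar outcomes through quantile functions. \citet{lav24} formulated the general minimization problem and proved a duality formula. The closest recent work is \citet{wzz}, which uses Lie bracket curvature to bound from below the gap between the minimum of $\psi$ and the Wasserstein energy when $k=2$. These results for $k,m\geq2$ concern the minimal value. Our subject is the minimizer: its form, uniqueness, determinism and stability. The quadratic effect is a different problem, solved by barycenters \citep{pass}. \citet{delara} compare other multivariate versions of rank preservation.

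Several of our tools are borrowed. Balance is a Coulomb gauge condition \citep{uhlenbeck} for volume preserving maps, and we solve it in the framework of \citet{em}. \citet{brenier89} showed that smooth fluid flows are optimal among random flows for short times, which is analogous to our local result. Our optimality proof uses null Lagrangians, as in elasticity \citep{ball}. Stability bounds for optimal transport between two distributions are used for estimation in \citet{manole}.

{\bf Paper Outline.}
Section \ref{section::gauss} treats Gaussian outcomes and Section \ref{section::background} collects background. Section \ref{section::models} characterizes and constructs conservative structural models. Section \ref{section::random} shows that they need not exist. Inference is in Section \ref{section::inference}, an example is in Section \ref{section::example}, and Section \ref{section::conclusion} concludes. One lemma is proved in the appendix.

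\section{Gaussian Outcomes}
\label{section::gauss}

We begin with a case where the calculations are explicit. Throughout the paper, doses lie in a bounded convex open set $\Omega\subset\R^k$ with smooth boundary and outer normal $\nu$, and $\Pi$ has a density $w$ that is smooth and positive on $\bar\Omega$. We write $\nabla=(\partial_1,\ldots,\partial_k)$. Let ${\cal J}$ be the set of laws on the Sobolev space $H^1(\Omega;\R^m)$ with $\psi(J)<\infty$ and $Y(a)\sim P_a$ for almost every $a$. For the families we consider, ${\cal J}$ is nonempty and a conservative law exists. Indeed, a minimizing sequence is tight on $L^2(\Omega)$ by Rellich's theorem, the constraints are closed, and $\psi$ is lower semicontinuous.

Let $M(a)$ be any smooth field of invertible matrices. Put $g=M^TM$ and $U(a)=M(a)^{-1}Y(a)$, and define
$$
\zeta_i(x,y)=\partial_iM\,x\cdot My-\partial_iM\,y\cdot Mx,\qquad
Q(f)=\int\sum_i\Bigl\{|M\partial_if|^2+\zeta_i(f,\partial_if)\Bigr\}\,d\Pi .
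$$
Expanding $\partial_iY=M\partial_iU+\partial_iM\,U$ gives
$$
|\partial_iY|^2=|M\partial_iU|^2+\zeta_i(U,\partial_iU)+|\partial_iM\,U|^2
+\tfrac12\partial_i(U^T\partial_ig\,U)-\tfrac12U^T\partial_i^2g\,U .
$$
The means of the last three terms depend only on the marginals. Hence
\begin{equation}\label{eq::linear}
\psi(J)=\text{constant}+\E_J\,Q(U)\qquad\text{for all }J\in{\cal J}.
\end{equation}

Now let $m=2$ and $P_a=N(0,\Sigma(a))$, with $\Sigma$ smooth and positive definite on $\bar\Omega$. (A smooth mean only adds a constant to $\psi$.) Let $S=\Sigma^{1/2}$, let $O$ be the rotation through a right angle, and write $x\times y=x_1y_2-x_2y_1$. Define
$$
\gamma_i=\frac{\tr(\partial_iS\,S\,O)}{\tr\Sigma}.
$$
Let $\varphi$ minimize $\int\tr\Sigma\,|\nabla\varphi+\gamma|^2d\Pi$. This is a linear Neumann problem, so $\varphi$ is smooth. Set $G=\nabla\varphi+\gamma$ and $M=Se^{\varphi O}$. Then $MM^T=\Sigma$ and
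$$
\zeta_i(x,y)=\tr(\partial_iM^TMO)\;x\times y=\tr\Sigma\;G_i\;x\times y .
$$
By the choice of $\varphi$, the field $w\tr\Sigma\,G$ is divergence free and tangent to $\partial\Omega$. In particular, adding a constant to $f$ does not change $Q(f)$. When $k=2$, define the {\em total curvature} and the condition number by
$$
K=\int_\Omega|\partial_1\gamma_2-\partial_2\gamma_1|\,da,\qquad
\kappa=\sup_a\frac{\lambda_{\max}(\Sigma(a))}{\lambda_{\min}(\Sigma(a))}.
$$

\begin{theorem}\label{thm::gauss}
Let $J_M$ be the law of $a\mapsto M(a)Z$, where $Z\sim N(0,I_2)$.

(a) If $Q(f)>0$ for every nonconstant $f\in H^1(\Omega;\R^2)$, then $J_M$ is the only conservative law, and $Y_*(b)=M(b)M(A)^{-1}Y$.

(b) If $Q(f)<0$ for some $f$, then $J_M$ is not conservative, and there is a conservative law under which one observation does not determine the surface.

(c) If $k=2$ and $(1+\kappa)K<2\pi$, then the condition in (a) holds, whatever $\Omega$ and $\Pi$ are.
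\end{theorem}

\begin{proof}
(a) By (\ref{eq::linear}), $\psi(J)-\psi(J_M)=\E_JQ(U)$. This is positive unless $U$ is almost surely constant in $a$.

(b) We may take $f$ smooth. Let $Z'\sim N(0,1)$ be independent of $Z$ and set $U=(I-t^2ff^T)^{1/2}Z+tfZ'$. Each $U(a)$ is $N(0,I_2)$ and $\E Q(U)=t^2Q(f)+O(t^4)$, which is negative for small $t$. So $J_M$ is not conservative.

Take a conservative law and replace it by the Gaussian law on $H^1$ with the same mean and covariance. This preserves $\psi$ and the marginals. Suppose that its covariance operator has rank two. Then $U(a)$ is an $H^1$ field of orthogonal matrices applied to a single $Z\sim N(0,I_2)$. Circle valued $H^1$ maps on a simply connected domain have $H^1$ phases \citep{bz}. So, after reflecting $Z$ if necessary, $U=e^{\phi O}Z$ with $\phi\in H^1(\Omega)$. Then
$$
\E Q(U)=\int\tr\Sigma\,(|\nabla\phi|^2+2G\cdot\nabla\phi)\,d\Pi=\int\tr\Sigma\,|\nabla\phi|^2d\Pi\geq0,
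$$
a contradiction. The rank is therefore at least three, and the two linear functionals in $Y(a)$ do not determine the surface.

(c) We use the level set argument familiar from Wente's inequality \citep{bg,topping}. Write $w\tr\Sigma\,G=O\nabla h$ with $h=0$ on $\partial\Omega$. For almost every $t$, the set $\{h=t\}$ is a finite union of smooth closed curves, on which $G$ is tangent and nonzero. Parametrize such a curve by $d\vartheta=|G|\,ds$, where $s$ is arc length. By Stokes' theorem its $\vartheta$-length is the absolute value of the integral of $\partial_1\gamma_2-\partial_2\gamma_1$ over its interior, which is at most $K$. Wirtinger's inequality gives
$$
\Bigl|\oint f\times\partial_sf\,ds\Bigr|\leq\frac{K}{2\pi}\oint|\partial_\vartheta f|^2d\vartheta
\leq\frac{K}{2\pi}\oint\frac{w\tr\Sigma\,|\nabla f|^2}{|\nabla h|}\,ds
$$
for smooth $f$. Sum over the curves, integrate in $t$ and apply the coarea formula to obtain
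$$
\Bigl|\int\sum_i\zeta_i(f,\partial_if)\,d\Pi\Bigr|\leq\frac{K}{2\pi}\int\tr\Sigma\,|\nabla f|^2d\Pi .
$$
This extends to $H^1$ by density. Since $|Mx|^2\geq\tr\Sigma\,|x|^2/(1+\kappa)$, the claim follows.
\end{proof}

So the right structural model comes from rotating the noise until $\zeta$ is divergence free in $a$. For general marginals, rotations are replaced by volume preserving maps and the equation becomes nonlinear.

\section{Background}
\label{section::background}

{\bf Causal Inference.}
Let $X$ denote the confounders. We assume that $Y=Y(A)$, that the surface is independent of $A$ given $X$, and that the density of $A$ given $X$ is bounded above and away from zero on $\Omega$. Then $P_a=\int P(Y\in\cdot\,|X=x,A=a)\,dP(x)$. Everything below applies equally to the laws of $Y(a)$ given a covariate value.

{\bf Structural Models.}
Let $B$ be the open unit ball in $\R^m$ and let $Z$ now be uniform on $B$. Fix integers $r>k/2+4$ and $s>m/2+4$, and let
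$$
{\cal X}=H^r(\Omega;H^s(B;\R^m))\subset C^4(\bar\Omega\times\bar B).
$$
A {\em model} is a $\Phi\in{\cal X}$ such that each $\Phi_a=\Phi(a,\cdot)$ is an embedding of $\bar B$. It {\em generates} the family of laws of $\Phi_a(Z)$, and $J_\Phi$ denotes the law of the surface $\Phi(\cdot,Z)$. A family is {\em regular} if some $C^\infty$ model generates it. By (F2) below, this includes every family with a jointly smooth, positive density on a compact convex set with smooth boundary. The support may also move with $a$. When $m\geq2$, a regular family is generated by infinitely many models, with different counterfactuals.

{\bf Forms.}
The symbols $D$ and $d$ denote the derivative and the exterior derivative in the latent variable $u\in B$. We identify one-forms with vector fields, so $d\alpha(x,y)=D\alpha\,x\cdot y-D\alpha\,y\cdot x$, and we write $\iota_x\omega=\omega(x,\cdot)$. Let $V_0$ be the orthogonal complement of the gradients in $L^2(B;\R^m)$. It consists of the divergence free fields tangent to $\partial B$. Let $V_j=V_0\cap H^j$, and let $E$ be the space of closed two-forms in $H^{s-1}(B)$. Besides standard elliptic regularity, we use three facts.

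(F1) Hodge theory \citep{schwarz}. Closed $L^2$ one-forms on $B$ are gradients, and $d:H^s\to E$ has a bounded right inverse. There is a bounded linear map taking each $f\in H^{r-1}(\Omega;\R^k)$ with $\sum_i\partial_if_i=0$ and $\nu\cdot f=0$ to an antisymmetric array $\omega_{ij}\in H^r(\Omega)$ with $\sum_j\partial_j\omega_{ij}=f_i$ in $\Omega$ and $\sum_j\nu_j\omega_{ij}=0$ on $\partial\Omega$.

(F2) Moser's flow \citep{dm}. Positive smooth densities on $\bar B$ that depend smoothly on parameters are images of the uniform law under diffeomorphisms of $\bar B$ that depend smoothly on the parameters. The diffeomorphism is the identity when the density is uniform.

(F3) The volume preserving $H^s$ diffeomorphisms of $\bar B$ form a smooth submanifold of $H^s(B;\R^m)$, with tangent space $V_s$ at the identity \citep{em}.

Bounded linear maps between the spaces $H^j(\Omega)$, such as the one in (F1), extend to Hilbert space valued functions by acting on coordinates in an orthonormal basis.

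{\bf Optimal Transport and Curvature.}
Let $W$ be the 2-Wasserstein distance. For a regular family, the {\em Wasserstein velocity} $v_i(a,\cdot)$ is the unique gradient field satisfying $\partial_i\int h\,dP_a=\int\nabla_yh\cdot v_i\,dP_a$ for all smooth $h$. Its $L^2(P_a)$ norm is the infinitesimal effect of \citet{bkw} in direction $i$. Every $J\in{\cal J}$ satisfies
\begin{equation}\label{eq::inf}
\psi(J)\geq\int\sum_i\|v_i\|^2_{L^2(P_a)}\,d\Pi(a),
\end{equation}
but the bound is generally not attained \citep{lav19}. The {\em curvature} of the family is the Lie bracket
$$
R_{ij}=\partial_iv_j-\partial_jv_i+(v_i\cdot\nabla_y)v_j-(v_j\cdot\nabla_y)v_i .
$$
It measures how far a subject is displaced by following the velocities around a small loop of doses. It depends only on the marginals and so is identified. We call the family {\em flat} if $R=0$.

\section{Conservative Structural Models}
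\label{section::models}

\subsection{Characterization}

For a model $\Phi$ define
$$
g=D\Phi^TD\Phi,\qquad\alpha_i=D\Phi^T\partial_i\Phi,\qquad\zeta_i=d\alpha_i .
$$
Explicitly, $\zeta_i(x,y)=D\partial_i\Phi\,x\cdot D\Phi\,y-D\partial_i\Phi\,y\cdot D\Phi\,x$, which agrees with Section \ref{section::gauss}. Only first derivatives in $u$ appear, so $\Phi\mapsto\zeta_i$ is a bounded quadratic map from ${\cal X}$ to $H^{r-1}(\Omega;E)$. The form $\zeta_i$ is the vorticity of the motion of the subjects as dose $i$ increases.

We say that $\Phi$ is {\em balanced} if
\begin{equation}\label{eq::balance}
\sum_i\partial_i(w\zeta_i)=0\ \text{ in }\Omega,\qquad\sum_i\nu_i\zeta_i=0\ \text{ on }\partial\Omega .
\end{equation}
Equivalently, $\int\sum_i\partial_i\varphi\,\alpha_i\,d\Pi$ is a closed one-form for every $\varphi\in H^1(\Omega)$. By (F1), a balanced model has a {\em stream form}: an antisymmetric array $\omega_{ij}\in H^r(\Omega;E)$ with
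\begin{equation}\label{eq::stream}
\sum_j\partial_j\omega_{ij}=w\zeta_i\ \text{ in }\Omega,\qquad\sum_j\nu_j\omega_{ij}=0\ \text{ on }\partial\Omega .
\end{equation}
Its {\em twist} $\tau$ is the smallest number such that
$$
\Bigl|\sum_{i,j}\omega_{ij}(x_i,x_j)\Bigr|\leq\tau\,w\sum_i|D\Phi\,x_i|^2
\qquad\text{for all }(a,u)\text{ and all }x_1,\ldots,x_k\in\R^m .
$$
We say that $\Phi$ has twist less than one if some stream form does. For $f\in H^1(\Omega;\bar B)$ let
$$
Q(f)=\int_\Omega\Bigl\{w\sum_i|D\Phi\,\partial_if|^2+\sum_{i,j}\omega_{ij}(\partial_if,\partial_jf)\Bigr\}\,da,
$$
where $D\Phi$ and $\omega_{ij}$ are evaluated at $(a,f(a))$.

\begin{theorem}\label{thm::char}
Let the model $\Phi$ generate $(P_a)$, and put $U(a)=\Phi_a^{-1}(Y(a))$.

(a) If $\Phi$ is balanced, then $\psi(J)=\psi(J_\Phi)+\E_JQ(U)$ for every $J\in{\cal J}$.

(b) $J_\Phi$ is conservative if and only if $\Phi$ is balanced and $Q\geq0$ on $H^1(\Omega;\bar B)$.

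(c) If $\Phi$ is balanced with twist $\tau<1$, then $J_\Phi$ is the only conservative law. Moreover, there is a constant $C=C(\Phi,\Pi)$ such that, for every $J\in{\cal J}$,
$$
\E_J\int\!\!\int\bigl|Y(b)-\Phi_b(\Phi_a^{-1}(Y(a)))\bigr|^2d\Pi(a)\,d\Pi(b)\leq\frac{C}{1-\tau}\bigl\{\psi(J)-\psi(J_\Phi)\bigr\}.
$$
\end{theorem}

The competitors $J$ are arbitrary laws and need not be structural. The last inequality says that (\ref{eq::Ystar}) is close to the true surface whenever the true effect is close to the conservative one.

\begin{proof}
(a) By the chain rule, $U\in H^1(\Omega;\bar B)$ and $\partial_iY=\partial_i\Phi+D\Phi\,\partial_iU$. Since $U(a)$ is uniform,
\begin{equation}\label{eq::expand}
\psi(J)=\psi(J_\Phi)+\E_J\int\sum_i\bigl\{|D\Phi\,\partial_iU|^2+2\alpha_i(a,U)\cdot\partial_iU\bigr\}\,d\Pi .
\end{equation}
We rewrite the cross term. Define one-forms by $\beta_{ij}(a,u)\cdot x=\int_0^1t\,\omega_{ij}(a,tu)(u,x)\,dt$. Then $d\beta_{ij}=\omega_{ij}$ and $\beta_{ij}=-\beta_{ji}$, and $\sum_j\nu_j\beta_{ij}=0$ on $\partial\Omega$. By (\ref{eq::stream}), $w\alpha_i-\sum_j\partial_j\beta_{ij}$ is closed. So
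$$
w\alpha_i=\sum_j\partial_j\beta_{ij}+dq_i
$$
for some $q_i\in C^1(\bar\Omega\times\bar B)$. For smooth $f:\bar\Omega\to\bar B$, antisymmetry gives
$$
\sum_{i,j}\partial_j\bigl[\beta_{ij}(a,f)\cdot\partial_if\bigr]
=\sum_{i,j}(\partial_j\beta_{ij})(a,f)\cdot\partial_if-\frac12\sum_{i,j}\omega_{ij}(\partial_if,\partial_jf).
$$
The left side integrates to zero by the boundary condition. Therefore
$$
2\int\sum_i\alpha_i(a,f)\cdot\partial_if\,d\Pi
=\int\sum_{i,j}\omega_{ij}(\partial_if,\partial_jf)\,da+2\int\sum_idq_i(a,f)\cdot\partial_if\,da .
$$
Smooth maps are dense in $H^1(\Omega;\bar B)$ because $\Omega$ and $B$ are convex, so this also holds for $f=U$. Finally, for almost every $a$,
$$
\E[dq_i(a,U)\cdot\partial_iU]=\partial_i\E[q_i(a,U(a))]-\E[(\partial_iq_i)(a,U(a))]=0,
$$
because the law of $U(a)$ does not depend on $a$. Substituting in (\ref{eq::expand}) proves (a).

(b) Sufficiency follows from (a). Suppose that $J_\Phi$ is conservative. Let $\xi$ be a smooth divergence free field with compact support in $B$, let $\sigma_t$ be its flow, and let $\varphi\in C^\infty(\bar\Omega)$. Then $U(a)=\sigma_{t\varphi(a)}(Z)$ is uniform. Equation (\ref{eq::expand}) does not use balance, and it shows that $\Phi_a(U(a))$ has effect
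$$
\psi(J_\Phi)+2t\int\sum_i\partial_i\varphi\;\E[\alpha_i(a,Z)\cdot\xi(Z)]\,d\Pi+O(t^2).
$$
Hence $\int\sum_i\partial_i\varphi\,\alpha_i\,d\Pi$ is orthogonal to every such $\xi$, so it is closed. Thus $\Phi$ is balanced.

Next suppose that $Q(f)<0$. By continuity we may take $f$ smooth, with values in a compact subset of $B$. Let $Z'$ have a smooth density supported so close to $0$ that $f+Z'$ stays in a compact subset of $B$ and $\E Q(f+Z')<0$. Let $\rho_a$ be the density of $f(a)+Z'$ relative to the uniform law. For small $t>0$, (F2) gives maps $\sigma_t(a,\cdot)$ taking the uniform law to the law with relative density $(1-t\rho_a)/(1-t)$, with $\nabla\sigma_t=O(t)$ uniformly. Let $U=f+Z'$ with probability $t$, and $U=\sigma_t(\cdot,Z)$ otherwise. Every $U(a)$ is uniform, and $\E Q(U)=t\,\E Q(f+Z')+O(t^2)$ is negative for small $t$. By (a), this contradicts the optimality of $J_\Phi$.

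(c) We have $Q(U)\geq c(1-\tau)\int|\nabla U|^2d\Pi$ with $c>0$. So under any minimizer $U$ is constant in $a$, which means that $J=J_\Phi$. The inequality follows from $|\Phi_b(U(b))-\Phi_b(U(a))|\leq C|U(b)-U(a)|$ and Poincar\'e's inequality.
\end{proof}

\subsection{Existence}

We now solve the balance equation. Let $L=r+s+3$.

\begin{theorem}\label{thm::exist}
Let $\Psi^0$ be a smooth balanced model with a smooth stream form of twist less than one. There is a neighborhood ${\cal N}$ of $\Psi^0$ in $C^L(\bar\Omega\times\bar B)$ with the following property. The family generated by any $\Psi\in{\cal N}$ is also generated by a balanced model $\Phi$ with twist less than one. Hence $J_\Phi$ is its only conservative law. The models can be chosen so that $\Phi\to\Psi^0$ in ${\cal X}$ as $\Psi\to\Psi^0$, and so that
\begin{equation}\label{eq::gauge}
\int d\bigl\{(D\Psi^0)^T(\Phi-\Psi^0)\bigr\}\,d\Pi=0 .
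\end{equation}
\end{theorem}

Condition (\ref{eq::gauge}) only fixes the labeling of the subjects by $Z$. For the proof, define $N$ as follows. Given $f=(f_1,\ldots,f_k)$, let $p=Nf$ solve
$$
\int(\nabla p-f)\cdot\nabla\varphi\,d\Pi=0\ \text{ for all }\varphi\in H^1(\Omega),\qquad\int p\,d\Pi=0 .
$$
By regularity for the Neumann problem, $N$ is bounded from $H^{j-1}(\Omega;E)^k$ to $H^j(\Omega;E)$ for $j\geq1$. A model is balanced exactly when $N\zeta=0$. The next lemma is proved in the appendix.

\begin{lemma}\label{lemma::linear}
Let $m\geq2$, and let $g$ and $\zeta$ be those of $\Psi^0$. Then
$$
{\cal L}\xi=N\bigl(d(g\,\partial_i\xi+\iota_\xi\zeta_i)\bigr)_{i\leq k}+\int d(g\xi)\,d\Pi
$$
is an isomorphism from $H^r(\Omega;V_s)$ onto $H^r(\Omega;E)$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm::exist}]
If $m=1$ then $E=\{0\}$ and we take $\Phi=\Psi$. Let $m\geq2$. By (F3) there is a smooth map $\Theta$ from a neighborhood of $0$ in $V_s$ to the volume preserving diffeomorphisms, with $\Theta(0)={\rm id}$ and $\Theta'(0)\xi=\xi$. For small $\xi\in H^r(\Omega;V_s)$ set
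$$
\Phi_a=\Psi_a\circ\Theta(\xi(a)).
$$
Embeddings are stable under small $C^1$ perturbations, so $\Psi$ and $\Phi$ are models when $\Psi$ is near $\Psi^0$. They generate the same family.

The map $(a,x)\mapsto\Psi_a\circ\Theta(x)\in H^s$ is linear in $\Psi$. Near $x=0$ it has $L-s=r+3$ derivatives, bounded by $C\|\Psi\|_{C^L}$. Since $r>k/2$, superposition with such a map is continuously differentiable on $H^r$. Hence $(\Psi,\xi)\mapsto\Phi\in{\cal X}$ is $C^1$, and so is
$$
{\cal F}(\Psi,\xi)=N\zeta(\Phi)+\int d\bigl\{(D\Psi^0)^T(\Phi-\Psi^0)\bigr\}\,d\Pi\ \in\ H^r(\Omega;E).
$$
The first term has mean zero and the second is constant in $a$. So ${\cal F}=0$ if and only if $\Phi$ is balanced and satisfies (\ref{eq::gauge}). In particular ${\cal F}(\Psi^0,0)=0$.

If $\Phi_a=\Psi^0_a\circ\sigma_a$, then $\alpha_i(\Phi)=\sigma_a^*\alpha_i+D\sigma_a^T\,g(a,\sigma_a)\,\partial_i\sigma_a$, where $\alpha_i$ and $g$ are those of $\Psi^0$. By Cartan's formula, the derivative of this expression at $\sigma={\rm id}$ in direction $\xi$ is $g\,\partial_i\xi+\iota_\xi\zeta_i+d(\alpha_i\cdot\xi)$. Thus $\partial_\xi{\cal F}(\Psi^0,0)={\cal L}$. Lemma \ref{lemma::linear} and the implicit function theorem give a solution $\xi(\Psi)$ of ${\cal F}=0$ that tends to $0$ as $\Psi\to\Psi^0$.

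To obtain a stream form for $\Phi$, apply the map in (F1) to $w\zeta(\Phi)-w\zeta(\Psi^0)$ and add the stream form of $\Psi^0$. The result converges uniformly to the latter as $\Psi\to\Psi^0$, so its twist stays bounded away from one on a small neighborhood. Uniqueness follows from Theorem \ref{thm::char}(c).
\end{proof}

The theorem does not require $\Psi^0$ to have small curvature. Applying it at flat families gives conditions that involve only the marginals.

\begin{corollary}\label{cor::curv}
In each case below there is exactly one conservative law, and it equals $J_\Phi$ for a balanced model $\Phi$ with twist less than one.

(a) The family is regular and flat. Every regular family is flat if $k=1$ or $m=1$.

(b) The family is generated by a member of a set ${\cal K}$ of models that is compact in $C^\infty$, and $\sup|R|\leq\epsilon$. Here $\epsilon>0$ depends only on ${\cal K}$, $\Omega$ and $\Pi$.

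(c) The family is any regular family, restricted to $a_0+t\Omega$, where $a_0\in\Omega$ and $t>0$ is small enough. Here $\Pi$ is replaced by its image on that set.
\end{corollary}

An example of ${\cal K}$ is the set of models with $\|\Psi\|_{C^j}\leq C_j$ for all $j$ and $|\Psi_a(u)-\Psi_a(u')|\geq|u-u'|/C_0$. The effects in (b) need not be small.

\begin{proof}
(a) Let the smooth model $\Psi$ generate the family. For each $a$, solve the Neumann problem for $p_i$ that makes $z_i=g^{-1}(dp_i-\alpha_i)$ lie in $V_0$. The solution is smooth in $(a,u)$. The field $\partial_i\Psi+D\Psi\,z_i=D\Psi^{-T}dp_i$ is a gradient in the variable $y=\Psi_a(u)$. It satisfies the equation defining $v_i$, because $z_i$ is orthogonal to gradients. So it equals $v_i\circ\Psi_a$.

In the coordinates $(a,u)$, flatness therefore says that the vector fields $\partial_i+z_i$ commute. This is automatic if $k=1$. It is also automatic if $m=1$, since then $V_0=\{0\}$. By Frobenius' theorem on the convex set $\Omega$, the system $\partial_i\sigma_a=z_i(a,\sigma_a)$, $\sigma_{a_0}={\rm id}$, has a smooth solution, and each $\sigma_a$ preserves volume. The model $\Psi^0_a=\Psi_a\circ\sigma_a$ satisfies $\partial_i\Psi^0=v_i(a,\Psi^0)$. Its forms $\alpha_i$ are exact, so $\zeta=0$ and we may take $\omega=0$.

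(b) Otherwise there are $\Psi_n\in{\cal K}$ for which the conclusion fails and $\sup|R|\to0$. A subsequence converges in $C^\infty$ to some $\Psi\in{\cal K}$. The fields $z_i$ depend continuously on the model, so $\Psi$ generates a flat family. With $\sigma$ from (a), $\Psi_n\circ\sigma\to\Psi^0$ in $C^L$. This contradicts Theorem \ref{thm::exist}.

(c) Rescaling the doses multiplies $\psi$ by a constant. The rescaled model $\Psi(a_0+ta,u)$ converges in $C^L$ to $\Psi(a_0,u)$, which has $\zeta=0$. Apply Theorem \ref{thm::exist}.
\end{proof}

{\bf Summary.}
Balance is the multivariate counterpart of rank preservation. For $m=1$ it always holds, and (\ref{eq::Ystar}) is the quantile surface through $(A,Y)$. For $k=1$ it says that subjects follow the Wasserstein velocity. For $k,m\geq2$ it is a boundary value problem, and its solution gives the unique conservative law as long as the twist is below one.

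\section{Random Counterfactuals}
\label{section::random}

Some restriction is needed in the results above. The next theorem rules out every structural model, however irregular, and shows that the constant in Theorem \ref{thm::gauss}(c) is sharp.

\begin{theorem}\label{thm::random}
Let $k,m\geq2$, let $\Pi$ be uniform on the unit ball $\Omega$, and let $\epsilon>0$. There is a smooth positive definite $\Sigma(a)$ with $\sup_a\|\Sigma(a)-I\|<\epsilon$ such that the following holds, both for $P_a=N(0,\Sigma(a))$ and for the regular family of uniform laws on $\Sigma(a)^{1/2}B$. There is exactly one conservative law. Under it, for every $a$, the conditional law of the surface given $Y(a)$ almost surely has no atoms. If $k=m=2$, we can also arrange that $(1+\kappa)K<2\pi+\epsilon$.
\end{theorem}

\begin{proof}
We construct $M$ so that the form $Q$ in (\ref{eq::linear}) is nonnegative and vanishes on a small space of nonconstant functions. Identify $\R^2$ with $\C$, write $a_1+ia_2=\rho e^{i\theta}$, and drop the constant $w$.

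{\em Step 1: An eigenvalue problem.}
Let $\chi(\rho)$ be smooth and nondecreasing, equal to $0$ near $0$ and to $1$ for $\rho\geq\rho_0$, where $\rho_0<1$. On the mean zero functions in $H^1(\Omega;\C)$, normed by $\|\nabla f\|_{L^2}$, consider the compact quadratic form
$$
\Lambda(f)=\int\chi^2\rho^{-2}\im(\bar f\,\partial_\theta f)\,da .
$$
Expanding $f=\sum_lF_le^{il\theta}$ gives
$$
\Lambda(f)=\sum_ll\int\chi^2\rho^{-2}|F_l|^2,\qquad
\|\nabla f\|^2=\sum_l\int\bigl(|\nabla F_l|^2+l^2\rho^{-2}|F_l|^2\bigr).
$$
The ratio $\Lambda(f)/\|\nabla f\|^2$ is at most $1/l$ in mode $l\geq1$ and at most $0$ in the other modes. For $f=\rho^ce^{i\theta}$ with $c>0$, it tends to $1/(1+c^2)$ as $\rho_0\to0$. So we can choose $\chi$ to make the top eigenvalue $\mu$ of $\Lambda$ exceed $1/2$ and be as close to $1$ as we like.

The top eigenfunctions then lie in mode $1$. If a real $F$ is a maximizer in this mode, so is $|F|$, and the strong maximum principle gives $|F|>0$ on $\{\rho>0\}$. Real maximizers thus have a fixed sign, so no two are orthogonal. The top eigenspace is therefore $\C f_0$, where $f_0=Fe^{i\theta}$ and $F>0$.

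{\em Step 2: A critical model.}
For an integer $n\geq2$ and $\lambda\in[0,1]$ let
$$
M(a)u=u+\beta(a)\bar u,\qquad\beta=\sqrt{\lambda/n}\;\chi\,e^{in\theta}.
$$
For any matrix field of the form $u\mapsto u+\beta\bar u$, direct calculation gives
\begin{equation}\label{eq::zeta}
\zeta_j(x,y)=-2\im(\bar\beta\,\partial_j\beta)\;x\times y .
\end{equation}
Here $\im(\bar\beta\nabla\beta)=\lambda\chi^2\nabla\theta$, so
$$
Q(f)=\|M\nabla f\|^2-2\lambda\Lambda(f),\qquad\|M\nabla f\|^2=(1+O(n^{-1/2}))\|\nabla f\|^2
$$
uniformly in $f$ and $\lambda$. Let $\mu_n(\lambda)$ be the maximum of $\Lambda(f)/\|M\nabla f\|^2$, which is attained by compactness. It is continuous in $\lambda$ and tends to $\mu$ uniformly. Since $2\mu>1$, for large $n$ there is a $\lambda_n$ with $2\lambda_n\mu_n(\lambda_n)=1$, and $\lambda_n\to1/(2\mu)$. Take $\lambda=\lambda_n$. Then $Q\geq0$, and its null space among mean zero functions has real dimension $p\geq1$.

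Unit vectors $f$ in this null space satisfy $\Lambda(f)\to\mu$. By the spectral gap of $\Lambda$, their distance from $\C f_0$ tends to zero uniformly. Hence $p\leq2$ for large $n$. Let $f_1,\ldots,f_p$ be a basis. When $p=2$ we can choose $(f_1,f_2)$ tending to $(f_0,if_0)$ in $H^1$. The $f_l$ are smooth on $\bar\Omega$, because they solve the natural boundary value problem for a strongly elliptic form with smooth coefficients.

If $m>2$, extend $M$ by the identity and $f_l$ by zero. This adds the Dirichlet energies of the new coordinates to $Q$. In all cases $Q\geq0$, and its null space in $H^1(\Omega;\R^m)$ is spanned by the constants and the $f_l$.

{\em Step 3: The family.}
Let $(Z,Z'_1,Z'_2)\in\R^{m+2}$ be standard Gaussian, or uniform on the unit sphere. For $t>0$ set
$$
Y(a)=M(a)\Bigl(Z+t\sum_{l\leq p}f_l(a)Z'_l\Bigr),\qquad
\Sigma=M\Bigl(I+t^2\sum_{l\leq p}f_lf_l^T\Bigr)M^T .
$$
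The uniform law on the sphere in $\R^{m+2}$ projects to the uniform law on the ball in $\R^m$. So the marginals are those in the statement. Taking $n$ large and then $t$ small makes $\Sigma$ uniformly close to $I$. By (\ref{eq::linear}), a law in ${\cal J}$ is conservative if and only if $U=M^{-1}Y$ lies almost surely in the null space of $Q$. In particular, the law just defined is conservative.

{\em Step 4: Uniqueness.}
Under any conservative law, $U(a)=T+t\sum_lf_l(a)T'_l$ for a random vector $(T,T')\in\R^{m+p}$. The marginals determine its characteristic function on
$$
\Gamma=\bigl\{(x,\;t\,x\cdot f_1(a),\ldots,t\,x\cdot f_p(a)):\ x\in\R^m,\ a\in\Omega\bigr\}.
$$
We claim that $\Gamma$ has nonempty interior. It suffices that $a\mapsto(x\cdot f_l(a))_{l\leq p}$ have rank $p$ at some point, for some $x$. If $p=1$, this holds because $f_1$ is not constant. If $p=2$, take $x=(1,0,\ldots,0)$. As $n\to\infty$, the Jacobian with respect to $(a_1,a_2)$ converges in $L^1$ to $-F\partial_\rho F/\rho$. This limit is not identically zero, since $F>0$ and $\int F^2\rho^{-2}<\infty$. The claim follows for large $n$.

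Thus $m+p$ linearly independent linear functions of $(T,T')$ are Gaussian or bounded. So $(T,T')$ has an entire characteristic function, which is determined by its values on $\Gamma$. The conservative law is therefore unique.

Given $Y(a)$, the vector $(Z,Z'_1,Z'_2)$ lies in an affine plane on which $(Z'_1,Z'_2)$ are coordinates. It is a nondegenerate Gaussian on that plane or, almost surely, uniform on a circle of positive radius in it. In both cases $Z'_1$ has no atoms. The surface determines $Z'_1$, so its conditional law has no atoms either.

{\em Step 5: The constant.}
Let $k=m=2$. At $t=0$ we have $\Sigma^{1/2}=M$, and (\ref{eq::zeta}) gives $\gamma=-\lambda_n\chi^2\nabla\theta/(1+\lambda_n\chi^2/n)$. Since $\chi$ is monotone, $K=2\pi\lambda_n/(1+\lambda_n/n)\to\pi/\mu$, while $\kappa\to1$. Both $K$ and $\kappa$ are continuous in $t$. Choose $\mu$ close to $1$, then $n$ large, and then $t$ small.
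\end{proof}

Together with Corollary \ref{cor::curv}(a), this gives a dichotomy. One observation determines the conservative surface for all regular families if and only if $k=1$ or $m=1$.

\section{Inference}
\label{section::inference}

The balance equation involves derivatives of $P_a$ in $a$, so one might expect $\Phi$ to be harder to estimate than the marginals. We show that it is not. Let ${\cal P}$ be the set of families generated by the neighborhood ${\cal N}$ in Theorem \ref{thm::exist}, and for each of them fix a model $\Phi$ provided by that theorem. Define
$$
\Delta^2(P,P')=\int W^2(P_a,P'_a)\,d\Pi(a),\qquad\|\delta\|^2=\int\E|\delta(a,Z)|^2\,d\Pi(a).
$$

{\bf Stability.}
The key property is that no derivatives are lost in passing from the marginals to the model.

\begin{theorem}\label{thm::stable}
If ${\cal N}$ is small enough, there is a constant $C$ such that all $P,P'\in{\cal P}$, with models $\Phi,\Phi'$, satisfy
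$$
\Delta(P,P')\leq\|\Phi-\Phi'\|\leq C\,\Delta(P,P').
$$
\end{theorem}

\begin{proof}
The first inequality holds because $(\Phi_a(Z),\Phi'_a(Z))$ is a coupling. For the second, shrink ${\cal N}$ so that all the models are within $\eta$ of $\Psi^0$ in ${\cal X}$. The constants below do not depend on $\eta$ when $\eta$ is small. Let $\delta=\Phi'-\Phi$, and let $g$, $\zeta$ and $\omega$ be those of $\Phi$. For each $a$, a Neumann problem on $B$ gives the decomposition
$$
D\Phi^T\delta=g\xi+dp,\qquad\xi(a)\in V_0 .
$$
Both $\xi$ and $dp$ are $C^1$ in $a$ with values in $L^2(B)$. Thus $\delta=D\Phi\,\xi+h$ with $h=D\Phi^{-T}dp$, and the two parts are orthogonal in $L^2(B)$. We bound them in turn.

{\em The part that moves the marginals.}
Fix $a$ and let $\|\cdot\|_a$ be the $L^2$ norm under the uniform law at this $a$. Normalize $p$ to have mean zero. Schauder estimates give $\|p\|_{C^2}\leq C\eta$. So $q=p\circ\Phi_a^{-1}$ extends to $\R^m$ with Hessian bounded by $C\eta$, and $h=(\nabla_yq)\circ\Phi_a$. Expand $\int q\,d(P'_a-P_a)$ to first order, once along the coupling $(\Phi_a(Z),\Phi'_a(Z))$ and once along an optimal coupling. This gives
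$$
\|h\|_a^2-C\eta\|\delta\|_a^2\leq\int q\,d(P'_a-P_a)\leq\|h\|_aW(P_a,P'_a)+C\eta\,W^2(P_a,P'_a).
$$
Since $W(P_a,P'_a)\leq\|\delta\|_a$, we obtain
\begin{equation}\label{eq::h}
\|h\|^2\leq\Delta^2(P,P')+C\eta\|\delta\|^2 .
\end{equation}

{\em The part that rearranges the subjects.}
We have $\alpha'_i-\alpha_i=D\delta^T\partial_i\Phi+D\Phi^T\partial_i\delta+D\delta^T\partial_i\delta$. Substitute
$$
D\delta^T\partial_i\Phi=d(\delta\cdot\partial_i\Phi)-(D\partial_i\Phi)^T\delta,\qquad
D\Phi^T\partial_i\delta=\partial_i(g\xi+dp)-(D\partial_i\Phi)^T\delta .
$$
Up to a gradient in $u$, the result is
$$
\alpha'_i-\alpha_i=g\,\partial_i\xi+\iota_\xi\zeta_i-2(D\partial_i\Phi)^Th+D\delta^T\partial_i\delta .
$$
No derivative of $h$ appears. Both models are balanced, so $\int\sum_i\partial_i\varphi\,(\alpha'_i-\alpha_i)\,d\Pi$ is orthogonal to $V_0$ for every $\varphi\in H^1(\Omega)$. Expanding $\xi$ in an orthonormal basis of $V_0$ gives $\int\!\int\sum_i(\alpha'_i-\alpha_i)\cdot\partial_i\xi\,du\,d\Pi=0$. By (\ref{eq::stream}) and integration by parts in $a$,
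$$
\int\sum_i\zeta_i(\xi,\partial_i\xi)\,d\Pi=\int\sum_{i,j}\omega_{ij}(\partial_i\xi,\partial_j\xi)\,da .
$$
The twist is bounded away from one, so
$$
\|\nabla\xi\|\leq C\|h\|+C\bigl\||D\delta|\,|\nabla\delta|\bigr\|\leq C\|h\|+C\eta\|\delta\| .
$$
The last step is the Gagliardo--Nirenberg inequality $\|\nabla_{a,u}\delta\|^2_{L^4}\leq C\|\delta\|_{L^2}\|\delta\|_{C^2}$ on the convex set $\Omega\times B$.

It remains to bound $\bar\xi=\int\xi\,d\Pi$. By (\ref{eq::gauge}), $\int(D\Psi^0)^T\delta\,d\Pi$ is a gradient. So $\int g\xi\,d\Pi$ is within $C\eta\|\delta\|$ of a gradient in $L^2(B)$. Pairing with $\bar\xi$ gives $\|\bar\xi\|\leq C\|\xi-\bar\xi\|+C\eta\|\delta\|$. Poincar\'e's inequality now yields $\|\xi\|\leq C\|h\|+C\eta\|\delta\|$. With (\ref{eq::h}),
$$
\|\delta\|\leq C\Delta(P,P')+C\sqrt\eta\,\|\delta\| .
$$
Taking $\eta$ small completes the proof.
\end{proof}

{\bf The Estimator.}
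Let $\hat P=(\hat P_a)$ be any estimator of the marginals, for example a plugin or doubly robust estimator. Fix a tolerance $\epsilon>0$. From a countable dense subset of ${\cal P}$, choose the first $\tilde P$ whose $\Delta$-distance to $\hat P$ is within $\epsilon$ of the infimum over ${\cal P}$. Let $\tilde\Phi$ be its model. We estimate the conservative law $J_*$ by $\hat J=J_{\tilde\Phi}$. For a new subject $(A,Y)$ we set
$$
\hat Y_*(b)=\tilde\Phi_b(\hat Z),\qquad\text{where }\hat Z\text{ minimizes }|\tilde\Phi_A(u)-Y|\text{ over }u\in\bar B .
$$
We also write $W$ for the Wasserstein distance between laws on $L^2(\Pi;\R^m)$.

\begin{corollary}\label{cor::est}
If the true family $P$ is in ${\cal P}$, then, conditionally on the sample,
$$
W^2(\hat J,J_*)+\E\int|\hat Y_*(b)-Y_*(b)|^2d\Pi(b)\leq C\bigl\{\Delta^2(\hat P,P)+\epsilon^2\bigr\}.
$$
Consequently, at every sample size and over any statistical model whose families lie in ${\cal P}$,
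$$
\inf_{\hat P}\sup\E\,\Delta^2(\hat P,P)\ \leq\ \inf_{\hat J}\sup\E\,W^2(\hat J,J_*)\ \leq\ C\inf_{\hat P}\sup\E\,\Delta^2(\hat P,P).
$$
\end{corollary}

\begin{proof}
Let $\delta=\tilde\Phi-\Phi$. Since $\Delta(\tilde P,P)\leq2\Delta(\hat P,P)+\epsilon$, Theorem \ref{thm::stable} gives $W(\hat J,J_*)\leq\|\delta\|\leq C\{\Delta(\hat P,P)+\epsilon\}$. Let $Z=\Phi_A^{-1}(Y)$. By the choice of $\hat Z$, we have $|\tilde\Phi_A(\hat Z)-\tilde\Phi_A(Z)|\leq2|\delta(A,Z)|$. The maps $\tilde\Phi_a$ are uniformly bi-Lipschitz, so
$$
|\hat Y_*(b)-Y_*(b)|\leq C|\delta(A,Z)|+|\delta(b,Z)| .
$$
The density of $A$ given $X$ is bounded, so the law of $(A,Z)$ is at most a constant times the product of $\Pi$ and the uniform law. This proves the first claim. Letting $\epsilon\to0$ gives the minimax upper bound. The lower bound holds because the marginals $\hat P$ of any $\hat J$ satisfy $\Delta(\hat P,P)\leq W(\hat J,J_*)$.
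\end{proof}

\section{Example}
\label{section::example}

Let $k=m=2$, write doses and outcomes as complex numbers, and let $\Pi$ be uniform on the unit disc. For $0<c<1$ consider
$$
\Phi_a(u)=u+c\,a\,\bar u .
$$
Each $P_a$ is uniform on an ellipse. The first treatment changes the relative variances of the two outcomes and the second changes their correlation. By (\ref{eq::zeta}), $(\zeta_1,\zeta_2)=2c^2(a_2,-a_1)\,du_1\wedge du_2$. The model is balanced, with stream form
$$
\omega_{12}=wc^2(|a|^2-1)\,du_1\wedge du_2 .
$$
Since $|D\Phi\,x_1|^2+|D\Phi\,x_2|^2\geq2(1-c^2|a|^2)|x_1\times x_2|$, the twist is at most $c^2$. So $J_\Phi$ is the only conservative law for every $c<1$, up to the point where the ellipses degenerate. The conservative surface is
$$
Y_*(b)=\frac{(1-c^2b\bar A)\,Y+c\,(b-A)\,\bar Y}{1-c^2|A|^2}.
$$
As a function of $Y$, this is a gradient only when $b\bar A$ is real. For all other pairs of doses it differs from the optimal transport map.

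The sharp lower bound on the differential effect is $\psi(J_\Phi)=c^2$. For comparison, projecting the velocities onto gradients removes $c^4|a|^2/\{2(1+c^2|a|^2)\}$ from the integrand. The infinitesimal bound (\ref{eq::inf}) is therefore only $\{c^2+\log(1+c^2)\}/2$.

\section{Conclusion}
\label{section::conclusion}

Conservative inference for individuals extends to several treatments and outcomes once rank preservation is replaced by balance. At small curvature the marginals single out one structural model, and it can be estimated as accurately as they can. At larger curvature the flattest population may need more latent variables than there are outcomes. Conservative inference then returns a distribution of surfaces for each subject.

Our nonparametric results assume smooth densities on bounded supports, and the size of the neighborhood in Theorem \ref{thm::exist} is not explicit. We have not described the conservative law of a general family with large curvature, nor given a fast algorithm for the projection in Section \ref{section::inference}.

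\section*{Appendix: The Linearized Equation}

Here we prove Lemma \ref{lemma::linear}.

First, for any smooth positive definite $g$ on $\bar B$, the map $\xi\mapsto d(g\xi)$ is an isomorphism from $V_s$ to $E$. If $d(g\xi)=0$, then $g\xi$ is a gradient, so $\int g\xi\cdot\xi=0$ and $\xi=0$. Given $dF\in E$ with $F\in H^s$, a Neumann problem gives $p\in H^{s+1}$ with $g^{-1}(F+dp)\in V_s$, which proves surjectivity. The inverse depends smoothly on $a$ when $g$ does.

For $t\in[0,1]$, define ${\cal L}_t$ by replacing $(g,\zeta,\omega)$ with $((1-t)I+tg,\,t\zeta,\,t\omega)$. Because
\begin{equation}\label{eq::N}
N\nabla p+\int p\,d\Pi=p,
\end{equation}
we have ${\cal L}_0\xi=d\xi$, which is an isomorphism. By the method of continuity, it suffices to prove that $\|\xi\|_{H^r(\Omega;V_s)}\leq C\|{\cal L}_t\xi\|_{H^r(\Omega;E)}$ uniformly in $t$. We drop $t$ from the notation. For $x=(x_1,\ldots,x_k)$ define the one-forms
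$$
{\cal G}_i(x)=w\,g\,x_i-\sum_l\iota_{x_l}\omega_{il}.
$$
Since the twist is less than one,
\begin{equation}\label{eq::coercive}
\sum_i{\cal G}_i(x)\cdot x_i\geq c|x|^2,
\end{equation}
with $c>0$ independent of $(a,u,t)$. Let $\|\cdot\|_j$ denote the norm of $L^2(\Omega;H^j(B))$.

\begin{lemma}\label{lemma::apriori}
Let $0\leq j\leq s$. Suppose that $\xi\in H^1(\Omega;V_j)$ and $F_i\in L^2(\Omega;H^j)$ satisfy
\begin{equation}\label{eq::star}
d\int\sum_i\partial_i\varphi\,\bigl\{{\cal G}_i(\nabla\xi)-F_i\bigr\}\,da=0\qquad\text{for all }\varphi\in H^1(\Omega).
\end{equation}
Then $\|\nabla\xi\|_j\leq C\|F\|_j$.
\end{lemma}

\begin{proof}
Closed one-forms are orthogonal to $V_0$. Expanding $\xi$ in an orthonormal basis of $V_0$ gives $\int\!\int\sum_i\{{\cal G}_i(\nabla\xi)-F_i\}\cdot\partial_i\xi=0$. The case $j=0$ follows from (\ref{eq::coercive}). Now let $j\geq1$ and assume the result for $j-1$. In particular, $\|\nabla\xi\|_{j-1}\leq C\|F\|_j$.

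{\em Tangential derivatives.}
Let ${\cal T}$ be a finite set of smooth fields in $V_0$. It consists of the infinitesimal rotations in the coordinate planes, together with compactly supported fields equal to the coordinate vectors on $\{|u|\leq1/2\}$. The latter exist because $m\geq2$. For $T\in{\cal T}$ and smooth $p$, we have $\int[T,\xi]p=\int\{T(\xi p)-\xi(Tp)\}=0$. So $[T,\xi]\in H^1(\Omega;V_{j-1})$. The Lie derivative $L_T$ commutes with $d$. Hence $[T,\xi]$ satisfies (\ref{eq::star}) with $F_i$ replaced by $L_TF_i-(L_T{\cal G}_i)(\nabla\xi)$. The induction hypothesis bounds $\|\nabla[T,\xi]\|_{j-1}$ by $C\|F\|_j$. Writing $D_T$ for the directional derivative, we get
\begin{equation}\label{eq::tangent}
\|D_T\nabla\xi\|_{j-1}\leq C\|F\|_j\qquad\text{for all }T\in{\cal T}.
\end{equation}

{\em Normal derivatives.}
Let $\xi'$ be a partial derivative of $\xi$ in $u$ of order $j-1$. It is divergence free. It satisfies (\ref{eq::star}) with a source $F'$ such that $\|F'\|_1\leq C(\|F\|_j+\|\nabla\xi\|_{j-1})\leq C\|F\|_j$. By (\ref{eq::tangent}), all first derivatives of $\nabla\xi'$ on $\{|u|\leq1/2\}$ are bounded in $L^2$ by $C\|F\|_j$. So are its derivatives tangent to spheres on $\{|u|\geq1/2\}$. Only the radial derivative remains.

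For almost every $u$, equation (\ref{eq::star}) for $\xi'$ holds at $u$ for a countable dense set of $\varphi$, and hence for all $\varphi$. Fix such a $u$ with $|u|\geq1/2$. Let $n=u/|u|$, and let $e$ range over an orthonormal basis of $n^\perp$. Since $\xi'$ is divergence free,
$$
D_n\xi'=z-\Bigl(\sum_ee\cdot D_e\xi'\Bigr)n\qquad\text{with }z\in H^1(\Omega;n^\perp).
$$
It follows that
$$
d\{{\cal G}_i(\nabla\xi')\}(n,e)={\cal G}_i(\nabla z)\cdot e+O\Bigl(|\nabla\xi'|+\sum_{e'}|D_{e'}\nabla\xi'|\Bigr).
$$
Evaluate (\ref{eq::star}) on the pair $(n,e)$ with $\varphi=z\cdot e$, and sum over $e$. By (\ref{eq::coercive}),
$$
\int|\nabla z|^2da\leq C\int\Bigl(|DF'|^2+|\nabla\xi'|^2+\sum_e|D_e\nabla\xi'|^2\Bigr)da .
$$
Integrating over $u$ bounds the radial derivative and completes the induction.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lemma::linear}]
Let $h={\cal L}\xi$. By (F1), $w\,\partial_ih=dF_i$ with $\|F\|_s\leq C\|h\|_{H^1(\Omega;E)}$. By (\ref{eq::stream}) and integration by parts,
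$$
\int\sum_i\partial_i\varphi\;\iota_\xi\zeta_i\,d\Pi=-\int\sum_{i,l}\partial_i\varphi\;\iota_{\partial_l\xi}\omega_{il}\,da .
$$
The definition of $N$ now shows that $\xi$ satisfies (\ref{eq::star}). Lemma \ref{lemma::apriori} gives $\|\nabla\xi\|_s\leq C\|h\|_{H^1(\Omega;E)}$.

Let bars denote averages under $\Pi$. Then $d(\bar g\bar\xi)=\bar h-\int d\{g(\xi-\bar\xi)\}\,d\Pi$. Poincar\'e's inequality and the isomorphism at the start of this appendix bound $\bar\xi$ in $V_s$. Hence $\|\xi\|_{H^1(\Omega;V_s)}\leq C\|h\|_{H^1(\Omega;E)}$.

Finally, (\ref{eq::N}) gives
$$
h=d(g\xi)+N\bigl(d(\iota_\xi\zeta_i-\partial_ig\,\xi)\bigr)_{i\leq k}.
$$
Since $N$ gains one derivative in $a$, we have $\|\xi\|_{H^j(\Omega;V_s)}\leq C\|h\|_{H^j(\Omega;E)}+C\|\xi\|_{H^{j-1}(\Omega;V_s)}$ for $2\leq j\leq r$. Induction on $j$ gives the required bound, with constants uniform in $t$.
\end{proof}

\end{document}
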